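# Polylogarithmic-Size Formulations for Chance-Constrained Robust Utility Maximization over $L_p$ Balls with Separated Piecewise Analytic Data

Claude

*Autonomous unpublished manuscript*

This paper considers the chance-constrained maximization of a worst-case expected utility, where the utility is concave, lies between two bounds, and belongs to an $L_p$ ball around a reference function. Wang, Mehrotra and Peng proved that a grid approximation of this model converges, but gave no rate. We assume that the reference function and the lower bound are Hölder continuous, piecewise analytic with controlled curvature, and separated away from the normalization points. The power utilities used by those authors qualify. For every $1\le p<\infty$, we show that a mixed-integer semidefinite program with no additional integer variables approximates the objective uniformly within $\Delta$. Its size is polynomial in $\log(1/\Delta)$, the number of utility terms, and the reciprocals of the radius and of the smallest scenario probability. For power utilities, every grid needs $\Omega(\Delta^{-1/2})$ breakpoints to reach the same uniform accuracy. Given exact master and subproblem solvers, a row generation algorithm finds a $\Delta$-optimal decision in a number of rounds obeying a polynomial bound of the same form. The size bound fails for general Lipschitz data.

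*Key words:* robust expected utility, chance constraint, semidefinite extended formulation, convergence rate, row generation

## 1. Introduction

A planner who loads operating rooms or orders inventory is hurt both by idle capacity and by excess demand, and seldom knows precisely how to weigh the two. Wang, Mehrotra and Peng (2025), hereafter WMP, model this by a set of single-peaked concave utilities, and they control service levels by chance constraints. They discretize the utilities on a grid. Their main convergence result (Theorem 2) says that optimal values and solutions converge as the grid is refined. We ask how large a formulation must be to reach a given accuracy. For a class of data that includes their examples, the answer is much smaller than any grid.

### 1.1. Modeling Framework

The model is

$$
\text{(RUM)}\qquad \max_{x\in\mathcal X}\ \inf_{u\in\mathscr U}\ \sum_{j\in\mathcal J}\mathbb E\big[u(f_j(x,\tilde\xi))\big]\quad\text{subject to}\quad \mathbb P\big(f_j(x,\tilde\xi)\le t_j\big)\ge1-\varepsilon,\quad j\in\mathcal J .
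$$

The compact set $\mathcal X$ is defined by linear and integrality constraints. The vector $\tilde\xi$ takes finitely many values $\xi^\omega$, with probabilities $p_\omega>0$. Outcomes lie in $\Theta=[-\theta_1,\theta_2]$, where $\theta_1,\theta_2>0$. The set $\mathscr U$ is determined by bounds $\underline u,\bar u$, a reference utility $u_0$, an exponent $p$ and a radius parameter $b$.

Number the pairs $(j,\omega)$ by $i=1,\dots,M$. Put $q_i=p_\omega$, $s_i(x)=f_j(x,\xi^\omega)$ and $J=|\mathcal J|=\sum_iq_i$. The objective is $\pi(x)=\Pi(s(x))$, where

$$
\Pi(s)=\inf_{u\in\mathscr U}\sum_{i=1}^Mq_iu(s_i),\qquad s\in\Theta^M .
$$

Let $\mathcal F$, $y^*$ and $Z^*$ be the feasible set, optimal value and solution set of (RUM). We measure an instance by

$$
\Lambda=2+\frac{J(1+1/b)}{q_{\min}},\qquad q_{\min}=\min_iq_i .
$$

Always $M\le\Lambda$. For equally likely scenarios, $\Lambda=2+M(1+1/b)$.

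### 1.2. An Illustrative Example

In their bin packing and newsvendor studies, WMP use

$$
u_r(a)=(1+a/\theta_1)^{1-r}\ \ (a\le0),\qquad u_r(a)=(1-a/\theta_2)^{1-r}\ \ (a\ge0),\tag{1}
$$

with $r=0.41,\ 0.55,\ 0.68$ for $\underline u,\ u_0,\ \bar u$. These functions have unbounded derivatives, which their convergence theorem excludes. Our results cover them.

### 1.3. Literature Review

**1.3.1. Literature on Robust Expected Utility.** Armbruster and Delage (2015) and Hu and Mehrotra (2015) developed tractable models with ambiguous concave utilities. The description of a utility by its supporting lines at the outcomes, which we use, appears in the former paper. Worst-case functions made of affine segments and arcs of a bounding function are familiar from Kleiner et al. (2021) and Augias and Uhe (2025).

The closest quantitative results are error bounds for piecewise linear approximation. Guo et al. (2024) treat moment-type sets, and Wu et al. (2023) treat several attributes. Liu et al. (2021) and Wu and Xu (2022) treat Kantorovich and related balls. These bounds are of first order in the mesh size for Lipschitz utilities. For known smooth utilities, Plückebaum and Weber (2026) obtain second order. Proposition 1 shows that no grid can improve on second order uniformly in (RUM), even for the data (1).

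**1.3.2. Literature on Extended Formulations.** Ben-Tal and Nemirovski (2001) approximated the second-order cone by polyhedra of size logarithmic in the accuracy. We use the link between formulations and factorizations of slack matrices (Yannakakis 1991; Gouveia et al. 2013, 2015). Our case distinctions follow the protocol viewpoint of Faenza et al. (2015).

Four further ideas are borrowed. Two-sided rows with an approximate factorization come from Rothvoß (2013) and Briët et al. (2015). The determinant argument in Lemma 4 is the one behind the eluder dimension of linear models (Russo and Van Roy 2013). Sums of squares obtained from Hessians appear in Helton and Nie (2010) and, with exponential rates, in Bach and Rudi (2023). Identity (9) below is a continuous relative of the scheduling inequalities of Queyranne (1993).

### 1.4. Contributions of This Paper

Without the ball, $\Pi(s)=\sum_iq_i\underline u(s_i)$ is separable. The ball couples all $M$ terms. The worst-case utility then has knots that move with the decision, merge, and change order. Our main task is to describe this behavior by one small convex system.

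- Under Assumption 1 below, we replace the inner problem at interior outcomes by an exact convex program in $2M$ variables (Theorem 1).
- Under the additional regularity and separation conditions of Assumption 2, we obtain uniform accuracy $\Delta$ with size $(\Lambda+\log(1/\Delta))^C$ (Theorem 2). For a fixed instance, the error thus decreases like $\exp(-N^{1/C}/2)$ in the size $N$. We know of no earlier rate faster than a power of $N$ for this model.
- Under the same assumptions, we give a row generation scheme that needs at most $(\Lambda+\log(1/\Delta))^C$ rounds (Theorem 3). The bound does not depend on the number of integer variables.
- We show that grids cannot match Theorem 2, and that its analyticity condition cannot simply be dropped (Proposition 1).

Our assumptions do not contain those of WMP. We remove their derivative bound but add Assumption 2.

### 1.5. Organization

Section 2 states the assumptions and the exact reformulation. Section 3 contains the convergence theorem, Section 4 the algorithm, and Section 5 closing remarks. All proofs are in Appendix A.

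## 2. Model Formulation

### 2.1. The Ambiguity Set

Let $1\le p<\infty$ and $b>0$. The set $\mathscr U$ consists of the concave functions $u:\Theta\to[0,1]$ with

$$
u(-\theta_1)=u(\theta_2)=0,\quad u(0)=1,\qquad \underline u\le u\le\bar u,\qquad \int_\Theta|u-u_0|^p\,da\le b .
$$

**Assumption 1.** *Each $f_j(\cdot,\xi^\omega)$ is affine and maps $\mathcal X$ into $\Theta$, and $\mathcal F\neq\emptyset$. The functions $\underline u,u_0:\Theta\to[0,1]$ are continuous and concave, vanish at both endpoints, and equal $1$ at $0$. Moreover, $\underline u\le u_0\le\bar u$.*

Write $D=u_0-\underline u$.

**Assumption 2.** *There are $\gamma\in(0,1]$, $H\ge1$ and a finite set $\Sigma\subset\Theta$ containing $-\theta_1,0,\theta_2$ such that, with $d(a)=\operatorname{dist}(a,\Sigma)$:*

*(i) $u_0(a)\le H\operatorname{dist}(a,\partial\Theta)^\gamma$ on $\Theta$;*

*(ii) for $v\in\{u_0,\underline u\}$ and $a\in\Theta\setminus\Sigma$, the function $v$ extends holomorphically to the disc $|z-a|<\gamma d(a)$, and $|v''(z)|\le H|v''(a)|$ there;*

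*(iii) $D(a)\ge\gamma|a|\,u_0(a)$ on $\Theta$.*

Assumption 2 holds for $\underline u=u_{r_1}$ and $u_0=u_{r_0}$ from (1) whenever $0\le r_1<r_0<1$. Parts (i) and (ii) are immediate. Part (iii) follows from $y^{r_0-r_1}\le1-(r_0-r_1)(1-y)$ on $[0,1]$. The assumption also holds for piecewise linear data with $\underline u<u_0$ outside the three normalization points.

From now on, $c$ and $C$ denote positive constants that depend only on $p,\Theta,u_0,\underline u$. They may change from one occurrence to the next.

### 2.2. Reformulation of (RUM)

For a tuple $\ell$ of lines $\ell_i(a)=\alpha_ia+\beta_i$, define

$$
e_i=u_0-\ell_i,\qquad e=\max\{0,e_1,\dots,e_M\},\qquad \mathcal A(\ell)=\int_\Theta e^p\,da .
$$

The function $\mathcal A$ is convex.

**Theorem 1.** *Under Assumption 1, for every $s$ in the interior of $\Theta^M$,*

$$
\text{(SP)}\qquad \Pi(s)=\min\Big\{\sum_iq_i\ell_i(s_i)\ :\ \ell_i\ge\underline u\text{ on }\Theta\text{ for all }i,\ \ \mathcal A(\ell)\le b\Big\}.
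$$

Let $\ell$ be feasible for (SP), so that $0\le e\le D$. Line $i$ is *active* on the set $P_i=\{e_i=e\}$, which is a closed interval or empty. A *contact point* of $\ell$ is a point where $e=D$. Put $\delta=1/(p\Lambda)$. A closed interval is *anchored* for $\ell$ if it contains a contact point or has length at least $\delta$.

Let $\mathcal B_L$ be the set of feasible tuples for which every $P_i$ is anchored and every $|\alpha_i|\le L$. These tuples suffice to approximate $\Pi$.

**Lemma 1.** *Let Assumptions 1 and 2(i) hold. Let $s\in\Theta^M$, $0<t<1$ and $L\ge1/(t\min\{\theta_1,\theta_2\})$. Every minimizer $\ell$ of (SP) at $(1-t)s$ belongs to $\mathcal B_L$ and satisfies*

$$
\sum_iq_i\ell_i(s_i)\le\Pi(s)+JH(t|\Theta|)^\gamma .
$$

## 3. Convergence Analysis

Assumptions 1 and 2 hold in Lemmas 2–4. Each $\ell\in\mathcal B_L$ gives a valid cut $\Pi(s)\le\sum_iq_i\ell_i(s_i)$. Its slack is

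$$
K(s,\ell)=\sum_iq_i\ell_i(s_i)-\Pi(s)\ \ge0 .
$$

We first write the slack as a sum of local terms. Let $\phi(y)=\max\{y,0\}^p$, and let $\phi^*$ be its convex conjugate.

**Lemma 2.** *Let $s$ be interior, let $\ell^*$ solve (SP) at $s$, and let $e^*$ be the corresponding function $e$. There are $\lambda\in[0,J/b]$ and a measurable $g:\Theta\to[0,p]$, with $g\in\partial\phi(e^*)$ pointwise, such that $K(s,\cdot)$ is a convex combination of functions of the form*

$$
\lambda\big(b-\mathcal A(\ell)\big)+\sum_i\int(\ell_i-\underline u)\,d\mu_i+\lambda\int_\Theta S\,da,\qquad S=e^p+\phi^*(g)-\sum_i\mathbf 1_{A_i}\,g\,e_i .\tag{2}
$$

*Here $\mu_i\ge0$ has mass at most $q_i$. The $A_i$ are closed intervals with disjoint interiors that cover $\Theta$, and each is anchored for $\ell^*$.*

The next lemma is the core of the paper. Put $\Gamma=\Lambda+\log L+\log(1/\eta)$.

**Lemma 3.** *For all $L\ge2$ and $0<\eta<1/2$, there are positive semidefinite matrices $X(s)$ and $Y(\ell)$, of order at most $\Gamma^C$ and trace at most $\exp(\Gamma^C)$, such that*

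$$
|K(s,\ell)-\langle X(s),Y(\ell)\rangle|\le\eta\qquad\text{for all }s\in\Theta^M,\ \ell\in\mathcal B_L .
$$

Now fix an accuracy $\Delta\in(0,1/2)$ and set

$$
t=\min\Big\{\tfrac12,\ \tfrac1{|\Theta|}\big(\tfrac{\Delta}{2JH}\big)^{1/\gamma}\Big\},\qquad L=2+\frac1{t\min\{\theta_1,\theta_2\}} .
$$

The error term in Lemma 1 is then at most $\Delta/2$, and $\log L\le C\log(\Lambda/\Delta)$.

Let $\eta$ be a power of $1/2$, and let $T$ be the trace bound of Lemma 3 rounded up to an integer. Consider $s\in\Theta^M$ and variables $(\rho,X)$ with

$$
0\le\rho\le J,\qquad X\succeq0,\qquad \operatorname{tr}X\le T .\tag{3}
$$

For $\ell\in\mathcal B_L$, round the coefficients of the affine function $\sum_iq_i\ell_i(s_i)-\rho-\langle X,Y(\ell)\rangle$ to $\Gamma^C$ binary digits, so that its values on this domain change by at most $\eta$. Call the result $r_\ell(s,\rho,X)$. For a finite set $\mathcal R\subset\mathcal B_L$, impose

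$$
|r_\ell(s,\rho,X)|\le2\eta,\qquad \ell\in\mathcal R .\tag{4}
$$

These rows are ordinary cuts whose slacks are tied together through $X$.

Let $\Pi_{\mathcal R}(s)$ be the maximum of $\rho$ subject to (3)–(4). The point $(\Pi(s),X(s))$ is feasible, so $\Pi_{\mathcal R}\ge\Pi$ for every $\mathcal R$. Our formulation is

$$
\text{(MP)}\qquad \max\{\rho\ :\ x\in\mathcal F,\ \ s=s(x),\ \ (3),\ (4)\}.
$$

The condition $x\in\mathcal F$ is written with the same scenario binaries as in WMP. No other integer variables are added.

**Lemma 4.** *One can choose $\eta$, with $\log(1/\eta)\le C\log(\Lambda/\Delta)$, so that the following holds. For $m=1,\dots,m_0$, let $\ell^m\in\mathcal B_L$ and $s^m\in\Theta^M$. Suppose that $(s^m,\rho^m,X^m)$ satisfies (3)–(4) for $\mathcal R=\{\ell^1,\dots,\ell^{m-1}\}$, and that*

$$
\rho^m>\sum_iq_i\ell^m_i(s^m_i)+\Delta/2 .
$$

*Then $m_0\le(\Lambda+\log(1/\Delta))^C$.*

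We use this $\eta$ from here on. The *size* of a system is its binary encoding length.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $p,\Theta,u_0,\underline u$, with the following properties.*

*(i) For all $b>0$, all scenario probabilities and all $\Delta\in(0,1/2)$, there is a set $\mathcal R$ for which the system (3)–(4) has size at most $(\Lambda+\log(1/\Delta))^C$ and*

$$
\Pi(s)\le\Pi_{\mathcal R}(s)\le\Pi(s)+\Delta\qquad\text{for all }s\in\Theta^M .
$$

*The system does not depend on $\mathcal X$, the functions $f_j$, or the chance constraints.*

*(ii) For every $N\ge(2\Lambda)^C$, there is such a system of size at most $N$ for which the optimal value $y_N$ and the set $Z_N$ of optimal decisions of (MP) satisfy*

$$
0\le y_N-y^*\le e^{-N^{1/C}/2},\qquad y^*-\pi(x)\le e^{-N^{1/C}/2}\quad(x\in Z_N).
$$

*(iii) As $N\to\infty$, $\sup_{x\in Z_N}\operatorname{dist}(x,Z^*)\to0$. If $\mathcal F$ is finite, then $Z_N\subseteq Z^*$ as soon as $e^{-N^{1/C}/2}<y^*-\pi(x)$ for all $x\in\mathcal F\setminus Z^*$.*

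The next result places Theorem 2 in context. Part (a) applies to the scheme of WMP, whose inner problem reduces to piecewise linear functions on their grid.

**Proposition 1.** *(a) Let $\underline u=u_{r_1}$ and $u_0=u_{r_0}$ with $0<r_1<r_0<1$. Fix $p\ge1$, $b>0$ and $q=(1/2,1/2)$. There is $c_b>0$ such that, for every grid with $N$ intervals and every nonempty family $\mathscr V$ of functions that are affine on each grid interval,*

$$
\sup_{s\in\Theta^2}\Big|\inf_{u\in\mathscr V}\tfrac12\big(u(s_1)+u(s_2)\big)-\Pi(s)\Big|\ge c_bN^{-2}.
$$

*(b) There are Lipschitz data satisfying Assumptions 1, 2(i) and 2(iii), with $M=1$, for which every rational semidefinite system that approximates $\Pi$ as in Theorem 2(i) has size at least $\Delta^{-1/2+o(1)}$ as $\Delta\to0$.*

## 4. A Row Generation Solution Scheme

The set $\mathcal R$ need not be known in advance. The following scheme generates the rows that a given instance requires.

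**Algorithm 1.** Start with $\mathcal R=\emptyset$.

1. Solve (MP), obtaining $(x,\rho,X)$.
2. Solve (SP) at $(1-t)s(x)$, obtaining $\ell$.
3. If $\rho\le\sum_iq_i\ell_i(s_i(x))+\Delta/2$, return $(x,\rho)$. Otherwise add $\ell$ to $\mathcal R$ and go to Step 1.

The matrix $Y(\ell)$ of a new row is the one built in Appendix A from case tests, polynomial approximations and univariate sums of squares.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that (MP) and (SP) are solved exactly. Algorithm 1 stops after at most $(\Lambda+\log(1/\Delta))^C$ rounds. It returns $x\in\mathcal F$ and $\rho$ with*

$$
\rho-\Delta\le\pi(x)\le y^*\le\rho .
$$

By comparison, Theorem 3 of WMP, which rests on Kelley (1960), gives finite termination for the discretized model without a bound on the number of rounds.

## 5. Concluding Remarks

For separated piecewise analytic data, the accuracy affects both the size of a formulation of (RUM) and the number of row generation rounds only polylogarithmically. These are complexity statements. We have not optimized the exponents, we report no computations, and each master problem remains a mixed-integer semidefinite program. We do not know whether Assumption 2(iii) can be removed, whether the dependence on $1/b$ can be made logarithmic, or whether linear constraints would suffice.

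## Appendix A: Proofs

### A.1. Proof of Theorem 1

If $\ell$ is feasible, then $u=\min\{u_0,\ell_1,\dots,\ell_M\}=u_0-e$ belongs to $\mathscr U$, and $u(s_i)\le\ell_i(s_i)$.

Conversely, given $u\in\mathscr U$, let $\ell_i$ support $u$ at $s_i$. Then $\ell_i\ge u\ge\underline u$ and $e\le|u_0-u|$. So $\ell$ is feasible and has the same objective value as $u$.

The minimum is attained, because lines that are nonnegative on $\Theta$ and bounded at an interior point form a bounded set. $\square$

### A.2. Proofs of Lemmas 1 and 2

**Continuity.** The increments of a concave function over intervals of a given length are largest at the left end of $\Theta$ and smallest at the right end. By Assumption 2(i), every concave $u$ with $0\le u\le u_0$ therefore satisfies $|u(a)-u(a')|\le H|a-a'|^\gamma$. Replacing $u\in\mathscr U$ by $\min\{u,u_0\}$ preserves membership and does not increase the objective. Hence

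$$
|\Pi(s)-\Pi(s')|\le JH\|s-s'\|_\infty^\gamma .\tag{5}
$$

**Optimality conditions.** Let $\ell^*$ solve (SP) at an interior point $s$, with active intervals $P_i^*$. Write the bound constraints as $\max_a(\underline u-\ell_i)(a)\le0$. The lines $\ell_i\equiv2$ are strictly feasible, so the KKT conditions hold. Let $\lambda$ be the multiplier of $\mathcal A\le b$. Evaluating the Lagrangian at $\ell_i\equiv1$ gives $0\le\Pi(s)\le J-\lambda b$.

For a convex integrand that is locally Lipschitz uniformly in $a$, every subgradient of the integral is an integral of measurable pointwise subgradients (Clarke 1983, Theorem 2.7.2). Stationarity therefore provides:

- functions $g_i\ge0$, vanishing outside $P_i^*$, with $g=\sum_ig_i\in\partial\phi(e^*)$;
- finitely supported measures $\mu_i^*\ge0$ on $\{\ell_i^*=\underline u\}$;

such that $\nu_i=\lambda g_i\,da+\mu_i^*$ has mass $q_i$ and mean $s_i$. Since $e^*\le1$, we have $g\le p$.

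Every point with $\ell_i^*=\underline u$ is a contact point in $P_i^*$. Thus $\nu_i$ is concentrated on $P_i^*$, and $s_i\in P_i^*$.

Put $\nu=\sum_i\nu_i$. Any closed interval $I$ with $\nu(I)\ge q_{\min}$ is anchored for $\ell^*$. Indeed, if it has no contact point, then $q_{\min}\le\lambda p|I|$, so $|I|\ge\delta$. In particular, each $P_i^*$ is anchored.

**Proof of Lemma 1.** Apply the above at $s'=(1-t)s$. Since $s_i'\in P_i$, we have $\ell_i(s_i')\le1$. Also, $\ell_i\ge0$ at both endpoints of $\Theta$, and these are at distance at least $1/L$ from $s_i'$. So $|\alpha_i|\le L$, and $\ell\in\mathcal B_L$.

Next, $\ell_i(s_i')=(1-t)\ell_i(s_i)+t\ell_i(0)$ and $\ell_i(0)\ge1\ge\ell_i(s_i')$. Hence $\ell_i(s_i)\le\ell_i(s_i')$. Summing and using (5) gives the bound. $\square$

**Proof of Lemma 2.** Let $\mu=\sum_i\mu_i^*$. Using $ge^*=(e^*)^p+\phi^*(g)$ and $\lambda\mathcal A(\ell^*)=\lambda b$, we obtain

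$$
\Pi(s)=\sum_i\int\ell_i^*\,d\nu_i=\int\underline u\,d\mu+\lambda\int\big(gu_0-\phi^*(g)\big)\,da-\lambda b .\tag{6}
$$

For an ordering $o$ of the indices, cut $\nu$ from left to right into pieces of masses $q_i$, in that order, splitting atoms if necessary. Piece $i$ has the form $\lambda g\mathbf 1_{A_i}\,da+\mu_i$. Here $\sum_i\mu_i=\mu$, and the $A_i$ are consecutive closed intervals covering $\Theta$. Each $A_i$ is anchored, because $\nu(A_i)\ge q_i$.

Let $s_i^o$ be the mean of piece $i$. By (6), the quantity $\sum_iq_i\ell_i(s_i^o)-\Pi(s)$ equals (2). As the $\ell_i$ are affine, it remains to show that $s\in\operatorname{conv}\{s^o\}$.

Given $y\in\mathbb R^M$, choose $o$ so that the $y_i$ are nondecreasing. Among submeasures of $\nu$ with a given mass, the rightmost has the largest first moment. Summation by parts gives $\sum_iy_iq_is_i\le\sum_iy_iq_is_i^o$. Thus no hyperplane separates $s$ from the points $s^o$. $\square$

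### A.3. Tools for Lemma 3

A *kernel* is a real function of two arguments. The first argument will consist of the data $(\lambda,\ell^*,g,A_i,\mu_i)$ of Lemma 2, possibly together with integration variables. The second will be $\ell$, or data determined by $\ell$. All kernels below are bounded by $(\Lambda L)^C$.

Call a kernel *compressible* if, for every $\eta$, it has a factorization with the bounds in Lemma 3. Say that it has *low rank* if it is within $\eta$ of an inner product of two vectors, one for each argument, of dimension at most $\Gamma^C$ and norm at most $\exp(\Gamma^C)$. Replacing $\eta$ by $(\eta/(\Lambda L))^C$ changes only the constants, so errors that are amplified polynomially are harmless.

We use four rules, each nested only a bounded number of times.

**(R1)** A nonnegative kernel that depends on only one argument is compressible. Compressibility is preserved by sums of $\Gamma^C$ terms, by products of two terms, and by extension by zero from a product set. For these operations, take direct sums, Kronecker products and zero matrices. We may therefore distinguish $\Gamma^C$ cases, provided that each case is a product set.

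**(R2)** Compressibility is preserved by integration against a nonnegative measure of mass at most $\Lambda^C$ that depends only on the first argument. To see this, integrate the first factor.

**(R3)** The square of a low-rank kernel is compressible, since $\langle x,y\rangle^2=\langle xx^\top,yy^\top\rangle$.

**(R4)** Let $k(a,\ell)\ge0$ for $a\in[0,1]$. Suppose that $k(\cdot,\ell)$ is within $\eta$ of a polynomial of degree $n\le\Gamma^C$. Then $k$ is compressible.

To prove (R4), add $\eta$ to the polynomial. By the Markov–Lukács theorem (Szegő 1975, Theorem 1.21.1), a polynomial that is nonnegative on $[0,1]$ equals $P^2+a(1-a)Q^2$, with $P,Q$ of no larger degree. Their values on $[1/4,3/4]$ bound their coefficients by $C^n(\Lambda L)^C$. Now apply (R1) and (R3).

We also use Bernstein's theorem (Trefethen 2013, Theorem 8.2). If $F$ is holomorphic with $|F|\le B$ on a fixed neighborhood of a fixed interval, then on that interval it is within $\eta$ of a polynomial of degree $O(\log(2+B/\eta))$.

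The first auxiliary lemma handles many knots in an unknown order.

**Lemma 5.** *Suppose that the second argument determines functions $F_1,\dots,F_r$ on $[0,1]$, with $r\le M+2$, and a map $n:\{0,\dots,M\}\to\{1,\dots,r\}$. Assume that*

$$
F_{k+1}(a)-F_k(a)=(a-c_k)\,m_k(a),\qquad 0\le c_1\le\dots\le c_{r-1}\le1 .
$$

*Assume that each $m_k$ is real on $[0,1]$, and that within distance $c$ of $[0,1]$ it is holomorphic with $\operatorname{Re}m_k>0$ and $|m_k|\le C$. Suppose that the first argument determines measurable functions $\chi_0,\dots,\chi_M\ge0$ with sum $1$. Then the following kernel is compressible:*

$$
\int_0^1\Big(\max_kF_k-\sum_i\chi_iF_{n(i)}\Big)\,da .\tag{7}
$$

*Proof.* Put $d_k=F_{k+1}-F_k$. For fixed $a$, the sequence $F_k(a)$ is unimodal in $k$. So

$$
\max_kF_k-F_n=\sum_{k\ge n}(d_k)_++\sum_{k<n}(-d_k)_+ .
$$

Consequently, (7) is the sum over $k$ of

$$
\int_0^1\chi\,d_k\,da-\int_0^{c_k}d_k\,da,\qquad\text{where }\chi=\sum_{i:\,n(i)\le k}\chi_i .\tag{8}
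$$

Fix $k$ and define

$$
R(z)=(z-c_k)\Big(\int_0^1y\,m_k\big(c_k+y(z-c_k)\big)\,dy\Big)^{1/2}.
$$

The integral has positive real part, so $R$ is holomorphic and bounded within distance $c$ of $[0,1]$. We have $R(a)^2=\int_{c_k}^ad_k$ and $d_k=2RR'$. It follows that $R'\ge0$ on $[0,1]$.

Expression (8) equals $R(0)^2+2\int\chi RR'$. Substituting $R(a)=R(0)+\int_0^aR'$ turns it into

$$
\Big(R(0)+\int_0^1\chi R'\Big)^2+2\iint_{a'<a}\chi(a)\big(1-\chi(a')\big)R'(a)R'(a')\,da'\,da .\tag{9}
$$

Approximate $R'$ by a polynomial and expand $\chi=\sum_i\mathbf 1\{n(i)\le k\}\chi_i$. This shows that the expression being squared has low rank, so (R3) applies.

In the second term, expand

$$
\chi(a)\big(1-\chi(a')\big)=\sum_{i,i'}\mathbf 1\{n(i)\le k<n(i')\}\,\chi_i(a)\chi_{i'}(a').
$$

Each summand is compressible by (R4), (R1) and (R2). $\square$

The second auxiliary lemma handles a line that meets $u_0$ nearby. Let $\mathbb D=\{z\in\mathbb C:|z-1/2|\le12\}$, let $\|\cdot\|$ be the maximum modulus on $\mathbb D$, and put $\psi(a)=3-a$. In this lemma $u_0$ is any fixed function that is holomorphic on $\mathbb D$ and real on the real axis. The constants are uniform in that function.

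**Lemma 6.** *Let $p>1$. Suppose that the second argument determines a line $\alpha a+\beta$ and a number $h\ge0$. Put*

$$
f=u_0-\alpha a-\beta,\qquad w=\|f\|,\qquad E=f/\psi,\qquad \kappa=h^p .
$$

*Assume that $0<w\le C$, that $|E'|\ge cw$ on $[0,1]$, and that $E(a_*)=h$ for some $a_*\in[1/20,19/20]$. Suppose that the first argument determines measurable $A\subseteq[0,1]$ and $g:[0,1]\to[0,p]$. Then $G-U$ is compressible, where*

$$
G=\int_0^1\big(\phi(f)-\kappa\psi^p\big)_+\,da,\qquad U=\int_A\big(gf-\phi^*(g)-\kappa\psi^p\big)\,da .
$$

*Proof.* The function $U$ is affine in $(\alpha,\beta,\kappa)$. By Fenchel's inequality, $U\le G$ for all values of these variables. We treat decreasing $E$. For increasing $E$, replace $[0,a_*]$ by $[a_*,1]$ below. We may assume that $\eta$ is below a small constant.

*Scales.* Note that $h\le Cw$. If $w\le\eta$, the kernel is within $C\eta$ of $\int_A\phi^*(g)\ge0$, and (R1) applies. If $h\le\eta w$, replace $h$ by $0$. This changes the kernel and $a_*$ by at most $C\eta$, so $a_*$ remains in $[1/40,39/40]$.

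Classify the remaining pairs by the dyadic ranges of $w$ and $h/w$, keeping $h=0$ separate. There are $O(\Gamma^2)$ classes.

Fix a member of a class and mark its data by bars. Divide $f$, the line coefficients and $h$ by $\bar w$, and divide $G$ and $U$ by $\bar w^p$. We may thus take $\bar w=1$. The coefficients of $U$ are then bounded by $\eta^{-C}$. Use the coordinates

$$
x=\big(\alpha-\bar\alpha,\ \ \beta-\bar\beta,\ \ \bar h^{(1-p)/2}(\kappa-\bar\kappa)\big),
$$

omitting the third if $\bar h=0$. Let $Q(r)$ be the complex polydisc given by $|\alpha-\bar\alpha|\le r$, $|\beta-\bar\beta|\le r$ and $|\kappa-\bar\kappa|\le r\bar\kappa$.

*The Hessian.* Choose a small constant $r_0$. For $x\in Q(r_0)$, we have $\operatorname{Re}(-E')\ge c$ and $|E|,|E'|,|E''|\le C$ on a fixed neighborhood of $[0,1]$. Also $|h-\bar h|\le Cr_0\bar h$. By the implicit function theorem, $E(a_*)=h$ has a holomorphic solution $a_*(x)$ within $Cr_0$ of $\bar a_*$.

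For real $x$, we have $G=\int_0^{a_*}(f^p-\kappa\psi^p)\,da$. Its second derivative in direction $\dot x$, with $\dot f=-\dot x_1a-\dot x_2$, is

$$
p(p-1)\int_0^{a_*}f^{p-2}\dot f^2\,da+\frac{p\,\psi^p}{-E'}\Big(h^{(p-1)/2}\,\frac{\dot f}{\psi}-\big(\bar h/h\big)^{(p-1)/2}\,\frac{\dot x_3}{p}\Big)^2\bigg|_{a=a_*}.\tag{10}
$$

The second term is absent if $\bar h=0$.

On the segment $a=(1-y)a_*$, $0<y\le1$, integration of $E'$ gives $\operatorname{Re}E(a)\ge cy$, also for complex $x$. Hence $f^{p-2}=\psi^{p-2}E^{p-2}$ is holomorphic in $x$ and bounded by $C(1+y^{p-2})$. This bound is integrable, which also justifies the differentiation when $\bar h=0$. Thus the matrix $\mathsf H(x)$ of (10) extends holomorphically to $Q(r_0)$, with norm at most $C$.

At $x=0$, we have $c\le f\le C$ on $[0,1/80]$. So the first term of (10) is at least $c(\dot x_1^2+\dot x_2^2)$. The second term then controls $\dot x_3$, and we obtain $\mathsf H(0)\succeq cI$.

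By the Schwarz lemma, there is a constant $r<r_0/2$ such that $\mathsf H(0)^{-1/2}\mathsf H(x)\mathsf H(0)^{-1/2}$ is within $1/2$ of $I$, in operator norm, on $Q(2r)$.

*Factorization.* Within a class, the lines differ by $O(w)$ and the nonzero values of $\kappa$ have bounded ratios. So at most $C$ real boxes $Q(r)$, centered at members, cover the class.

Fix one box, and let $x^*$ minimize $G-U$ on it. The point $x^*$ depends only on the first argument. Taylor's formula gives

$$
(G-U)(x)=l(x)+\tfrac12(x-x^*)^\top\bar{\mathsf H}\,(x-x^*),\qquad \bar{\mathsf H}=2\int_0^1(1-y)\,\mathsf H\big(x^*+y(x-x^*)\big)\,dy .
$$

Here $l$ is affine, and it is nonnegative on the box by the optimality of $x^*$. It is therefore a nonnegative combination of $1$ and the distances to the facets of the box. So it is compressible by (R1).

Write $\bar{\mathsf H}=\mathsf H(0)^{1/2}(I+Z)\mathsf H(0)^{1/2}$, where $Z$ is symmetric and has norm at most $1/2$. The quadratic term is half the sum of the squares of the coordinates of

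$$
(I+Z)^{1/2}\,\mathsf H(0)^{1/2}(x-x^*).
$$

By the binomial series, these coordinates are bounded holomorphic functions of $x\in Q(2r)$. Their Taylor polynomials of degree $O(\Gamma)$, in at most three variables, show that they have low rank on $Q(r)$. Rule (R3) finishes the proof. $\square$

### A.4. Proof of Lemma 3

It suffices to show that (2) is compressible. For interior $s$, we then take $X(s)$ to be the corresponding convex combination of first factors. For boundary $s$, we take a limit point, using the trace bound and (5).

**Step 1: Neighborhoods and cells.** Put $\zeta=(p-1)/(4p)$ if $p>1$, and $\zeta=1/4$ if $p=1$. For $z\in\Theta\setminus\Sigma$, let $\mathcal N(z)=[z-\tau d(z),z+\tau d(z)]$, where $\tau=c/\Lambda$. For small enough $c$, the following hold.

- **(C1)** $|\mathcal N(z)|<\delta$.
- **(C2)** The functions $D$, $e$, $e^*$, and every $e_i$ that is active somewhere in $\mathcal N(z)$, oscillate by at most $\zeta D(z)$ on $\mathcal N(z)$.
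- **(C3)** For $v\in\{u_0,\underline u\}$, we have $|v''-v''(z)|\le|v''(z)|/20$ on the complex disc of radius $\tau d(z)$ about $z$.

Property (C1) is clear, and (C3) follows from Assumption 2(ii) and the Schwarz lemma.

For (C2), suppose $z<0$; the other side is symmetric. Every concave function between $\underline u$ and $u_0$ has all its supporting slopes on $\mathcal N(z)$ in $[0,\,2u_0(z)/(z+\theta_1)]$. An active line supports the concave function $u_0-e$. Also $d(z)\le2|z|(z+\theta_1)/\theta_1$. So each oscillation is at most $8\tau|z|u_0(z)/\theta_1$, which is at most $8\tau D(z)/(\gamma\theta_1)$ by Assumption 2(iii).

Put $\eta'=c\,(\eta/(\Lambda L))^{1/\gamma}$. In each component of $\Theta\setminus\Sigma$, start at distance $\eta'$ from the left end and define nodes

$$
z_{k+1}=z_k+\sigma_k,\qquad \sigma_k=\tau d(z_k)/100 .
$$

Stop at the first node within $\eta'$ of the right end. There are $O(\Lambda\Gamma)$ nodes, and consecutive steps differ by at most one percent.

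We now shift the nodes according to $\ell$. If $\mathcal N(z_k)$ contains a contact point of $\ell$, put $\tilde z_k=z_k$.

Otherwise, no $P_i$ is contained in $\mathcal N(z_k)$, by (C1) and anchoring. A $P_i$ that meets $V=[z_k-\sigma_k,z_k+\sigma_k]$ then contains a component of $\mathcal N(z_k)\setminus V$. Active intervals of distinct lines share at most one point. Hence at most two points of $V$ are endpoints of active intervals. We choose

$$
\tilde z_k\in\{z_k-\sigma_k/4,\ z_k,\ z_k+\sigma_k/4\}
$$

at distance at least $\sigma_k/8$ from all endpoints of active intervals.

A *cell* is an interval $W=[\tilde z_k,\tilde z_{k+1}]$. Its length lies between $0.49\sigma_k$ and $1.51\sigma_k$. Rescale it to $[0,1]$. Then $\mathbb D$ lies in the discs of (C3) for both nodes, and $[-9,10]$ lies in both neighborhoods. Distances of $\sigma_k/8$ and $\sigma_{k+1}/8$ become larger than $1/20$.

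For $v\in\{u_0,\underline u\}$, any line $l$, and any unit interval $I\subseteq[-9,10]$, we claim that

$$
\|v-l\|\le C\max_I|v-l| .\tag{11}
$$

Indeed, a second difference on $I$ bounds $v''$ at one point, and hence on $\mathbb D$ by (C3). A first difference bounds $(v-l)'$ at one point. Integration gives (11). In particular, $\|u_0\|,\|\underline u\|\le C$.

**Step 2: Reduction to one cell.** The first term of (2) is compressible by (R1).

For the second term, split $\Theta$ into the unshifted cells and the leftover intervals near $\Sigma$. On a cell, $\underline u$ is holomorphic and bounded on $\mathbb D$. On a leftover interval, it is within $C\eta$ of a constant. Since $\ell_i-\underline u\ge0$, rules (R4) and (R2) apply.

For the third term, $|S|\le CL$, so the leftover intervals contribute at most $C\eta$. Each cell has at most nine positions, chosen by $\ell$ alone. It remains to prove that $\int_0^1S\,da$ is compressible on a fixed rescaled cell $W=[0,1]$.

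**Step 3: Relevant lines.** Call a line *relevant* if $e_i=e>0$ at some point of $W$. List the functions $e_i$ of the distinct relevant lines as $e_{(1)},\dots,e_{(r)}$, in order of decreasing slope of the lines. Put $e_{(0)}=0$. By (C2) and (11), $\|e_{(n)}\|\le C$.

We claim that each $i$ has an index $n(i)\in\{0,\dots,r\}$ with $e_i\le e_{(n(i))}$ on $W$. This is clear if $i$ is relevant or if $e_i\le0$ on $W$. So suppose that $i$ is not relevant and that $e_i(a)>0$ for some $a\in W$.

Suppose first that $y\in P_i\cap W$. Then $e_i(y)=0$. By concavity, $e_i$ is negative beyond $y$ and positive between $a$ and $y$. It is not active on the latter interval, since it is not relevant. So $P_i=\{y\}$, which is not anchored because $D(y)>0$. This is a contradiction.

Thus $P_i$ lies on one side of $W$, say the right. By concavity, $e_i(1)>0$, so some relevant line $e_{(n)}$ is active at $1$. The affine function $e_{(n)}-e_i$ is positive at $1$ and nonpositive on $P_i$. It is therefore positive on $W$, which proves the claim.

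By (R4) and (R2), each kernel $\int_{A_i\cap W}g\,(e_{(n(i))}-e_i)\,da$ is compressible. Hence it suffices to treat either $\int_0^1S\,da$ itself or

$$
S'=\int_0^1\Big(e^p+\phi^*(g)-\sum_i\mathbf 1_{A_i}\,g\,e_{(n(i))}\Big)\,da .
$$

If $r=0$, then $S'=\int\phi^*(g)\ge0$ depends only on the first argument. From now on, assume $r\ge1$.

**Step 4: Cells with no nearby root.** Suppose that all $e_{(n)}$, $n\ge1$, are nonnegative on $[-1/20,21/20]$. Concavity and (11) give $e_{(n)}\ge c\|e_{(n)}\|>0$ on $W$. We may therefore take every $n(i)\ge1$. By Cauchy's estimates, $|\arg e_{(n)}|<\pi/(2p)$ within a fixed distance of $W$. Write

$$
S'=\int_0^1\Big(e^p-\sum_i\mathbf 1_{A_i}e_{(n(i))}^p\Big)\,da+\sum_i\int_{A_i\cap W}\big(y^p+\phi^*(g)-gy\big)\Big|_{y=e_{(n(i))}(a)}\,da .\tag{12}
$$

Every relevant line is active somewhere in $W$. So $e_{(k+1)}-e_{(k)}=b_k(a-c_k)$, with $0<b_k\le C$ and nondecreasing $c_k\in W$. Lemma 5 applies to the first term of (12), with $F_k=e_{(k)}^p$, $\chi_i=\mathbf 1_{A_i}$, $\chi_0=0$ and

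$$
m_k=b_k\,p\int_0^1\big((1-y)e_{(k)}+y\,e_{(k+1)}\big)^{p-1}dy .
$$

Consider the integrand in the second term of (12). If $p=1$, it is $(1-g)e_{(n(i))}(a)$, and (R4) and (R2) apply.

If $p>1$, put $y^*=e^*(a)$, so that $g=p(y^*)^{p-1}$. The integrand is $F(y)^2$, where

$$
F(y)=(y-y^*)\Big(p(p-1)\int_0^1(1-v)\big(y^*+v(y-y^*)\big)^{p-2}dv\Big)^{1/2}.
$$

In the sector $|\arg y|<\pi/(2p)$, the integral has positive real part, so $F$ is holomorphic there. It is bounded for $|y|\le C$, uniformly in $y^*\in[0,1]$, because $F^2=y^p+\phi^*(g)-gy$.

If $\|e_{(n(i))}\|\le\eta$, the integrand is within $C\eta$ of $\phi^*(g)$. Otherwise, fix a dyadic range $w\le\|e_{(n(i))}\|<2w$, so that $y/w\in[c,2]$. Approximate $F$ by a polynomial of degree $O(\Gamma)$ in $y/w$, and substitute $y=u_0(a)-\alpha a-\beta$. The result is a polynomial in the two coefficients $(\alpha,\beta)$ of the line, with coefficients that depend only on the first argument. So $F$ has low rank, and (R3) and (R2) apply.

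**Step 5: Cells with a nearby root.** Suppose that some relevant line is negative at a point of $[-1/20,21/20]$. By (C2), for both nodes $z\in\{z_k,z_{k+1}\}$,

$$
e\le2\zeta D(z)<(1-\zeta)D(z)\le D\qquad\text{on }\mathcal N(z).\tag{13}
$$

These neighborhoods thus contain no contact point of $\ell$. By Step 1, no active interval has an endpoint within $1/20$ of $0$ or $1$. Also, the active interval of each relevant line contains $[-9,0]$ or $[1,10]$. Therefore $r\le2$.

After the reflection $a\mapsto1-a$ if necessary, the line that becomes negative is $e_{(1)}$, and it is active on $[-9,0]$. Then $e_{(1)}(2)<0$, and its active interval ends at some $c_1\in[1/20,19/20]$. If $r=2$, the active interval of $e_{(2)}$ contains $[1,10]$ and starts at some $c_2\in[c_1,19/20]$.

Put $E_n=e_{(n)}/\psi$. We claim that on $[0,1]$,

$$
E_1'\le-c\|e_{(1)}\|,\qquad E_2'\ge c\|e_{(2)}\| .\tag{14}
$$

The number $\psi(a)^2E_n'(a)$ is the value at $3$ of the tangent to $e_{(n)}$ at $a$. For $n=2$, this value is at least $e_{(2)}(3)$. Since $e_{(2)}$ is concave and nonnegative on $[1,10]$, (11) gives $e_{(2)}(3)\ge c\|e_{(2)}\|$.

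For $n=1$, property (C3) provides $m\ge0$ with $m\le-u_0''\le7m/6$ on $[-9,10]$. The function $e_{(1)}(a)+\frac m2(a+9)(a-2)$ is concave, nonnegative at $-9$, and negative at $2$. Hence $e_{(1)}(3)\le-6m$. The tangent value is therefore at most

$$
e_{(1)}(3)+\tfrac92\cdot\tfrac76\,m\le\tfrac18\,e_{(1)}(3).
$$

Finally, $-e_{(1)}(3)=\max_{[2,3]}|e_{(1)}|\ge c\|e_{(1)}\|$ by (11). This proves (14).

Let $h=E_1(c_1)\ge0$. If $r=1$, or if $c_1<c_2$, then $e$ vanishes on the part of $W$ where no relevant line is active, and $h=0$. Whenever $r=2$, we have $E_2(c_2)=h$. With $\kappa=h^p$, (14) gives on $W$

$$
e=\max\{e_{(1)},\,h\psi,\,e_{(2)}\},\qquad e^p=\kappa\psi^p+\sum_{n=1}^r\big(\phi(e_{(n)})-\kappa\psi^p\big)_+ .\tag{15}
$$

Here and below, $e_{(2)}$ is omitted if $r=1$. Three cases remain.

*Case (a): $p=1$.* Apply Lemma 5 to the sequence $e_{(1)},h\psi,e_{(2)}$. Its hypotheses follow from (14) and Cauchy's estimates. Use the weights $\chi_i=g\mathbf 1_{A_i}$ and $\chi_0=1-g$. Assign index $0$, and every $i$ with $n(i)=0$, to the function $h\psi$. Assign every other $i$ to $e_{(n(i))}$.

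Then $S'$ equals (7) plus $h\int\psi\,(\chi_0+\sum_{i:\,n(i)=0}\chi_i)\,da$. The added term is compressible by (R1).

*Case (b): $p>1$, and $W$ contains a contact point of $\ell^*$.* Put $\bar e=2\zeta D(z_k)$. By (C2), $e^*\ge(1-2\zeta)D(z_k)\ge D(z_k)/2$ on $W$. Hence

$$
\phi^*(g)=\frac{p-1}{p}\,g\,e^*\ge\bar e\,g .
$$

By (13), $e_i\le\bar e$ on $W$ for every $i$. Write

$$
S=e^p+\big(\phi^*(g)-\bar e\,g\big)+\sum_i\mathbf 1_{A_i}\,g\,(\bar e-e_i).
$$

The first two terms are nonnegative, and each depends on one argument. Rules (R4) and (R2) apply to the remaining terms.

*Case (c): $p>1$, and $W$ contains no contact point of $\ell^*$.* The intervals $A_i$ are anchored for $\ell^*$, and the length of $W$ before rescaling is less than $\delta$. So no $A_i$ is contained in $W$, and at most two of them meet $W$ in positive length.

Fix these indices, which is a case distinction on the first argument. Fix their values $n(i)$, which is a case distinction on the second. Within each of these $O(M^2)$ cases, the sets

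$$
A^{(n)}=W\cap\bigcup_{i:\,n(i)=n}A_i
$$

depend, up to null sets, only on the first argument. By (15),

$$
S'=\int_{A^{(0)}}\big(\phi^*(g)+\kappa\psi^p\big)\,da+\sum_{n=1}^r(G_n-U_n),
$$

where $G_n$ and $U_n$ are the quantities of Lemma 6 for $f=e_{(n)}$ and $A=A^{(n)}$. The first term is compressible by (R1). The others are compressible by (14) and Lemma 6.

Every case above is a product set, and there are at most $\Gamma^C$ of them. This completes the proof. $\square$

### A.5. Proof of Lemma 4

Let $z_m$ be the vector $(s^m,1,\rho^m,X^m)$, and write $r_{\ell^m}=\langle v_m,\cdot\rangle$. These vectors have dimension $n\le\Gamma^{C}$ and norm at most $B=\exp(\Gamma^{C})$.

Assume $\eta\le\Delta/4$. Since $\langle X^m,Y(\ell^m)\rangle\ge0$, the hypotheses give

$$
|\langle v_m,z_m\rangle|\ge\Delta/4,\qquad |\langle v_k,z_m\rangle|\le2\eta\quad(k<m).
$$

Put $V_m=(2\eta/B)^2I+\sum_{k<m}v_kv_k^\top$. Then $z_m^\top V_mz_m\le4m\eta^2$. By the Cauchy–Schwarz inequality,

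$$
v_m^\top V_m^{-1}v_m\ge\frac{\Delta^2}{64m\eta^2}\ge1\qquad\text{for }m\le m_1:=\big\lfloor(\Delta/8\eta)^2\big\rfloor .
$$

For such $m$, we have $\det V_{m+1}\ge2\det V_m$. With $m=\min\{m_0,m_1\}$, it follows that

$$
2^m\le\frac{\det V_{m+1}}{\det V_1}\le\Big(1+\frac{m_1B^4}{4\eta^2}\Big)^n .
$$

So $\min\{m_0,m_1\}\le\Gamma^{C_1}$, where $C_1$ does not depend on $\eta$.

Let $\eta$ be the largest power of $1/2$ not exceeding $(\Delta/\Lambda)^{C_2}$. Then $\Gamma\le CC_2\Lambda/\Delta$, while $m_1\ge\lfloor(\Lambda/\Delta)^{2C_2-2}/64\rfloor$. Since $\Lambda/\Delta\ge4$, a large enough constant $C_2$ makes $m_1>\Gamma^{C_1}$. Therefore $m_0\le\Gamma^{C_1}$. For this $\eta$, we have $\Gamma\le C(\Lambda+\log(1/\Delta))$. $\square$

### A.6. Proof of Theorem 2

Start with $\mathcal R=\emptyset$. Suppose that $\Pi_{\mathcal R}(s)>\Pi(s)+\Delta$ for some $s$. Take a maximizer $(\rho,X)$ at $s$ and the tuple $\ell$ of Lemma 1. Then $\rho>\sum_iq_i\ell_i(s_i)+\Delta/2$. Add $\ell$ to $\mathcal R$ and repeat.

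By Lemma 4, the process stops after at most $(\Lambda+\log(1/\Delta))^C$ additions. Each row has at most $\Gamma^C$ coefficients of at most $\Gamma^C$ digits. Together with $\Pi_{\mathcal R}\ge\Pi$, this proves (i).

For (ii), take $\log(1/\Delta)=N^{1/C}/2\ge\Lambda$, so that the size is at most $N$. The set $\mathcal F$ is a closed subset of $\mathcal X$, so (MP) has a compact feasible set and attains its maximum. For $x\in Z_N$,

$$
\pi(x)\le y^*\le y_N=\Pi_{\mathcal R}(s(x))\le\pi(x)+\Delta .
$$

This proves (ii) and the second statement of (iii).

By (5), $\pi$ is continuous. Every limit point of a sequence $x_N\in Z_N$ therefore lies in $Z^*$. Compactness gives the first statement of (iii). $\square$

### A.7. Proof of Theorem 3

By Lemma 1, every generated tuple belongs to $\mathcal B_L$. The rounds that do not stop form a sequence as in Lemma 4, which bounds their number.

Since (MP) is always a relaxation, $\rho\ge y^*$. At termination, Lemma 1 gives

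$$
\rho\le\sum_iq_i\ell_i(s_i(x))+\Delta/2\le\pi(x)+\Delta .\qquad\square
$$

### A.8. Proof of Proposition 1

**(a)** Let $l_y$ be the tangent to $\underline u$ at $y$. It is nonnegative on $\Theta$, and its slope tends to infinity as $y\downarrow-\theta_1$. By dominated convergence, $\int(u_0-l_y)_+^p\,da\to0$.

So there is a nondegenerate compact interval $I\subset(-\theta_1,0)$ such that this integral is at most $b/2$ for all $y\in I$. For $s\in I^2$, the two tangents are feasible in (SP). Hence

$$
\Pi(s)=\tfrac12\big(\underline u(s_1)+\underline u(s_2)\big)\qquad\text{on }I^2 .
$$

Some interval $[y-h,y+h]\subseteq I$ with $2h\ge|I|/N$ has no grid point in its interior. The infimum over $\mathscr V$ takes the same value at $(y-h,y+h)$ as at $(y,y)$. The two values of $\Pi$ differ by at least $\frac12h^2\min_I|\underline u''|$. At one of the two points, the error is at least half of this difference.

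**(b)** Take $\Theta=[-1,1]$, $b=2$, $M=1$ and $\bar u=u_0=1-a^2$. Put $v=1-(|a|+a^2)/2$, so that $u_0-v\ge|a|u_0/4$.

Choose disjoint intervals $I_k\subset(0,1)$ of lengths $1/(2k^2)$, for $k\ge1$. Divide $I_k$ into $2^k$ equal parts, each of length $h_k$. On each part, independently and with probability $1/2$, replace $v$ by its chord. Call the result $\underline u$.

This function is concave and Lipschitz, and the stated assumptions hold. The ball is not binding, so $\Pi=\underline u$.

A chord lowers the midpoint value by $h_k^2/8$. Any system with accuracy $\Delta\le h_k^2/20$ therefore determines all $2^k$ choices on $I_k$. There are fewer than $2^{2^{k-1}}$ binary strings of length below $2^{k-1}$. So the probability that one of them encodes a system with this accuracy is at most $2^{-2^{k-1}}$.

By the Borel–Cantelli lemma, almost surely the following holds for all large $k$: accuracy $h_k^2/20$ requires size at least $2^{k-1}$. Since $h_k=2^{-k}/(2k^2)$, this is the claimed bound $\Delta^{-1/2+o(1)}$. $\square$
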